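\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pruning Probabilistic Ensembles\\ Domination, Refinement and All Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A library of classifiers is available for a $K$-class problem, and the loss of the eventual user is unknown. How many members must be kept so that their stacked, calibrated prediction is within $\eps$ of every member under every bounded proper loss? The usual potential argument gives order $\eps^{-2}$. We prove that the right order is $\eps^{-(K-1)/K}$ up to logarithmic factors, with no assumption on the dependence between members. A randomized sub-ensemble attains this size for every library, a fixed one attains it with an extra factor $\log M$ for $M$ members, and the lower bound applies to both. We also determine how long a stagewise procedure can keep finding some proper loss that improves by $\eps$: the order is $\eps^{-3/2}$, for every fixed $K$. This follows from an inequality that bounds the cube of the worst-case grouping term by an information gain times an optimal-transport gain.
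\end{abstract}

\section{Introduction}

A probabilistic forecast often serves many users, each with their own costs. For any one of them, a library of models can be replaced by its best member. For all of them together it cannot, because the best member changes with the loss. Stacking the whole library satisfies everyone, but then every model has to be maintained and evaluated.

\citet{charpentier2026} describe this trade-off through information levels. Discarding part of an ensemble creates a grouping term that no recalibration removes, and the gains of a sequential ensemble telescope along a filtration. Their identities treat one loss at a time, and they leave open the size of the price paid for compressing an ensemble. We take compression to mean dropping members, and require the price to be small for all bounded proper losses at once. This raises two questions: {\em how many members are needed}, and {\em how many stages can be useful}? We find the optimal exponent in each.

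\subsection{Setup and notation}

The label $Y$ takes values in $\{1,\dots,K\}$, $K\ge2$, and $\Delta\subset\R^K$ is the simplex. An information level is a $\sigma$-algebra $\cA$, with conditional law $Q_\cA:=\mathbb P(Y\in\cdot\mid\cA)$. For a proper loss $\ell$ we write
\[
\cE_\ell(q):=\ip{\ell(q,\cdot)}{q},\qquad
d_\ell(p,q):=\ip{\ell(p,\cdot)}{q}-\cE_\ell(q)\ge0,\qquad
R_\ell(\cA):=\E[\cE_\ell(Q_\cA)].
\]
For $\cA\subseteq\cB$, the chain decomposition \citep[Theorem~2.2]{charpentier2026} gives
\begin{equation}\label{eq:chain}
R_\ell(\cA)-R_\ell(\cB)=\E[d_\ell(Q_\cA,Q_\cB)].
\end{equation}
Let $\cL$ be the class of proper losses with values in $[0,1]$. Every finite decision problem with costs in $[0,1]$ yields such a loss. The {\em worst-case grouping term} is
\[
G(\cA,\cB):=\sup_{\ell\in\cL}\E[d_\ell(Q_\cA,Q_\cB)].
\]

A {\em library} is any family $(H_j)$ of random variables, such as scores, weak learners or features. For a finite set $J$ of indices, the {\em stack} is $Q_J:=\mathbb P(Y\in\cdot\mid H_j,\,j\in J)$. It is perfectly calibrated, and we denote its risk by $R_\ell(J)$. In particular, $R_\ell(\{j\})$ is the risk of member $j$ after its best recalibration.

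\begin{definition}[Domination and stability]
A set $J$ {\em $\eps$-dominates} $j$ if $R_\ell(J)\le R_\ell(\{j\})+\eps$ for all $\ell\in\cL$. It is {\em $\eps$-stable} if $R_\ell(J)\le R_\ell(J\cup\{j\})+\eps$ for all $\ell\in\cL$ and all $j$.
\end{definition}

A stable set dominates every member. Since $d_\ell(p,q)\le\|p-q\|_1$ on $\cL$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
G(\cA,\cB)^2\le\E\|Q_\cB-Q_\cA\|_1^2\le2\,I(Y;\cB\mid\cA).
\end{equation}
Information gains sum to at most $\log K$. Adding members until the set is $\eps$-stable therefore takes at most $2\eps^{-2}\log K$ steps, which is our baseline. Below, $c_K$ and $C_K$ are positive constants depending only on $K$.

\subsection{Related work}

Stacking is due to \citet{wolpert1992}, and selection from model libraries was developed by \citet{caruana2004}. Comparing information under all losses goes back to \citet{blackwell1953} and \citet{lecam1964}; $G$ is a deficiency with a fixed prior. \citet{guo2026} and \citet{tang2026} study what can be built from calibrated experts when their joint law with the label is not identified. Here that law is given, and the scarce resource is the number of experts.

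A predictor that competes with a library under many losses is an {\em omnipredictor} \citep{gopalan2022,gopalan2023}. The general constructions rely on quadratic potential arguments of the same kind as \eqref{eq:pinsker}, as does the regularity lemma of \citet{trevisan2009}. For binary labels, proper losses are mixtures of cost-weighted errors \citep{schervish1989}, and \citet{gibbs2025} combine one predictor for each of about $1/\eps$ cost thresholds. That representation reduces the binary problem to the geometry of a convex curve. It has no analogue for $K\ge3$, where extremal convex functions are already dense in the plane \citep{johansen1974}. For $K\ge3$ we know of no earlier general bound below order $\eps^{-2}$ for either question.

The expected variation of a posterior martingale over $T$ steps can be of order $\sqrt T$ \citep{mertens1977,neyman2013}. The same square-root scale underlies the agreement theorem of \citet{aaronson2005}. We show that the variation measured by $G$ has maximal order $T^{1/3}$.

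Several tools are borrowed. We compare selected and held-out members in the spirit of \citet{steinke2020}, and use sensitivities in the sense of \citet{langberg2010}. The passage from irredundant families to lotteries combines the sampling lemma of \citet{gartner2001} with the minimax argument of \citet{cheng2020}. Our transport functional is the maximal correlation \citep{ekeland2012}, whose link with the convex order is known \citep{wiesel2023}. We analyze it by a discrete form of the Alexandrov--Bakelman--Pucci contact argument. The lower bound on stages uses the Gumbel process \citep{maddison2014}.

\subsection{Contributions and organization}

\paragraph{Contributions.}
\begin{itemize}
\item[-] \textbf{The size of a dominating ensemble.} Up to logarithms, $\eps^{-(K-1)/K}$ members are sufficient and can be necessary (Theorems~\ref{thm:lottery} and~\ref{thm:lower}). The exponent is below $1$ for every $K$.
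\item[-] \textbf{A transport inequality for grouping.} Two quantities that telescope along any filtration control the grouping term of every bounded proper loss (Theorem~\ref{thm:cubic}).
\item[-] \textbf{The length of refinement.} The maximal number of stages with gain $\eps$, and the worst-case size of a smallest $\eps$-stable set, both have exact order $\eps^{-3/2}$ (Theorems~\ref{thm:length} and~\ref{thm:long}, Corollary~\ref{cor:stable}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:agg} treats domination and Section~\ref{sec:seq} treats sequential ensembles. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Aggregation: How Many Members?}\label{sec:agg}

\subsection{Irredundant families}

Call $H_1,\dots,H_n$ {\em $\eps$-irredundant} if no member is $\eps$-dominated by the other $n-1$. Each member then has a loss for which it alone beats the stack of all the others by more than $\eps$.

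\begin{theorem}[Irredundant families are small]\label{thm:irr}
For $0<\eps\le1/2$, every $\eps$-irredundant family satisfies
\[
n\le C_K\,\eps^{-(K-1)/K}\log^4(1/\eps).
\]
\end{theorem}

Here is the idea. Add a random subset of the members to a suitable base ensemble. The losses attached to the selected members must improve, while those attached to the others barely move. But a posterior has only $K-1$ coordinates, and cannot record which of many members were selected. A displacement of the posterior can therefore favor the selected losses only if it affects very few losses. Convexity implies that only about $\delta^{-(K-1)}$ losses can be singled out in this way at strength $\delta$, and weaker effects serve only about $\delta/\eps$ members. The two counts balance at $\delta=\eps^{1/K}$.

\subsection{Small sub-ensembles}

\begin{theorem}[Domination by few members]\label{thm:lottery}
Let $0<\eps,\alpha\le1/2$. Every library, finite or infinite, admits a random set $J$ with
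\[
|J|\le C_K\,\eps^{-(K-1)/K}\log^4(1/\eps)\log(1/\alpha)
\]
that $\eps$-dominates each given member with probability at least $1-\alpha$. Consequently:
\begin{itemize}
\item[(i)] With $J$ drawn independently of the data, the score $S=Q_J$ is perfectly calibrated and
\[
\E[\ell(S,Y)]\le\inf_jR_\ell(\{j\})+\eps+\alpha\qquad\text{for all }\ell\in\cL.
\]
\item[(ii)] If the library has $M$ members, some fixed set of size at most $C_K\,\eps^{-(K-1)/K}\log^4(1/\eps)\log(2M)$ $\eps$-dominates all of them.
\end{itemize}
\end{theorem}

For three classes, the baseline $\eps^{-2}$ thus becomes $\eps^{-2/3}$ up to logarithms. The exponent cannot be lowered, even for calibrated members and randomized selection.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For $0<\eps\le c_K$ there are $M$ perfectly calibrated scores, with
\[
M\ge c_K\big(\eps\sqrt{\log(1/\eps)}\big)^{-(K-1)/K},
\]
and losses $\ell_1,\dots,\ell_M\in\cL$, such that for all $j$ and $J$,
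\[
R_{\ell_j}(J)\ge R_{\ell_j}(\{j\})+2\eps\,\mathbf 1\{j\notin J\}.
\]
A fixed $\eps$-dominating set must contain all $M$ members. A random set with fewer than $M/2$ members has expected excess risk above $\eps$ for some member and loss.
\end{theorem}

\begin{example}[A dominated member can still be useful]
Let $Y$ be a fair bit. Let $H_1$ and $H_2$ independently reveal $Y$ with probability $1/2$ and otherwise report nothing. Then $\{1\}$ $0$-dominates $2$. Yet adding $H_2$ lowers the misclassification risk from $1/4$ to $1/8$. Stability is a stronger requirement than domination, and it has a different exponent.
\end{example}

\section{Sequential Ensembles: How Many Stages?}\label{sec:seq}

\subsection{Grouping and transport}

Inequality~\eqref{eq:pinsker} has the right order for a single step. Splitting a binary posterior $1/2$ into $1/2\pm\eps$ lowers the misclassification risk by $\eps$ and uses information of order $\eps^2$. However, this step also spreads out the posterior, which makes it harder to repeat. We measure spread by
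\[
\Phi(\cA):=\max\,\E\ip{Z}{Q_\cA}\in[1/2,1],
\]
where the maximum is over all couplings of $Q_\cA$ with a vector $Z$ uniform on $[0,1]^K$. The functional $\Phi$ depends only on the law of $Q_\cA$ and increases with $\cA$. For $K=2$ it is a rank-weighted average of the calibrated score, akin to the Gini index.

\begin{theorem}[Cubic inequality for grouping]\label{thm:cubic}
For all $\cA\subseteq\cB$,
\[
G(\cA,\cB)^3\le54K\,
\underbrace{\big(\Phi(\cB)-\Phi(\cA)\big)}_{\text{transport gain}}\;
\underbrace{I(Y;\cB\mid\cA)}_{\text{information gain}}.
\]
\end{theorem}

\subsection{Refinement along a filtration}

\begin{theorem}[Telescoping for all losses at once]\label{thm:length}
Let $\cF_0\subseteq\dots\subseteq\cF_T$ and $I:=I(Y;\cF_T\mid\cF_0)$. Then
\[
\sum_{t=1}^TG(\cF_{t-1},\cF_t)^{3/2}
\le\Big(27K\,I\min\{1,\sqrt{2I}\}\Big)^{1/2}\le\sqrt{27K\log K}.
\]
In particular, $\sum_tG(\cF_{t-1},\cF_t)\le(27\,TK\log K)^{1/3}$.
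\end{theorem}

The loss may change at every stage. For instance, let two Bayesian forecasters with a common prior take turns announcing their posteriors. The announcements are the conditional laws along the public filtration. Within $C_K\eps^{-3/2}$ rounds, one announcement has expected regret at most $\eps$ against the next in every decision problem with costs in $[0,1]$.

\begin{theorem}[Long refinements exist]\label{thm:long}
There is an absolute constant $c>0$ such that, for all $K\ge2$, $0<I\le1$ and $0<\eps\le c\sqrt I$, some label and some filtration of finite $\sigma$-algebras satisfy $I(Y;\cF_T)\le I$, $G(\cF_{t-1},\cF_t)\ge\eps$ for every $t$, and
\[
T\ge c\,\min\big\{\sqrt K\,I^{3/4}\eps^{-3/2},\ I\eps^{-2}\big\}.
\]
\end{theorem}

The two terms match Theorem~\ref{thm:length} and \eqref{eq:pinsker}, respectively. For an information budget $I\le1$, the maximal number of useful stages is thus determined up to an absolute constant, jointly in $K$, $I$ and $\eps$. With $I=1$, the quadratic rate is attained only once the number of classes reaches order $1/\eps$.

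\subsection{Back to ensembles}

\begin{corollary}[The size of a stable ensemble]\label{cor:stable}
In any library, a procedure that adds a member whenever this lowers some risk $R_\ell$, $\ell\in\cL$, by more than $\eps$ reaches an $\eps$-stable set after at most $\sqrt{27K\log K}\,\eps^{-3/2}$ stages. The same bound on the number of stages holds if only the recalibrated score is carried forward, that is, if $S_t=\mathbb P(Y\in\cdot\mid S_{t-1},H_{j_t})$.

Conversely, there is an absolute $c>0$ such that, for $\eps\le c$, some library has no $\eps$-stable set with fewer than $c\min\{\sqrt K\eps^{-3/2},\eps^{-2}\}$ members.
\end{corollary}

\section{Discussion and conclusion}\label{sec:disc}

\paragraph{Implications for practice.}
Matching every model of a library and exhausting what each model could add are different goals, and the first is much cheaper. For the second, Theorem~\ref{thm:cubic} provides a certificate that involves no search over losses. If the product of the log-loss gain and the transport gain is small, no user with bounded costs benefits much from the extra model.

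\paragraph{Limitations.}
The results concern population quantities. They do not address the sample size or computation needed to select members and fit the stack. The logarithmic factors in Theorems~\ref{thm:lottery} and~\ref{thm:lower} do not match. Without an information budget, the bounds on the number of stages differ by a factor of order $\sqrt{\log K}$ when $K\le1/\eps$.

\paragraph{Outlook.}
We do not know whether the factor $\log(2M)$ in Theorem~\ref{thm:lottery}(ii) can be removed. For a fixed sub-ensemble of an arbitrarily large library, our results place the exponent between $(K-1)/K$ and $3/2$.

\paragraph{Conclusion.}
For a fixed number of classes, the quadratic potential argument overstates the cost of serving all proper losses. Domination has exponent $(K-1)/K$, and refinement has exponent $3/2$.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $k:=K-1$, and Lipschitz constants on $\R^K$ refer to $\|\cdot\|_1$. By \eqref{eq:chain}, $R_\ell(J)$ is nonincreasing in $J$.

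\begin{lemma}[Losses and convex functions]\label{lem:convex}
(a) For $\ell\in\cL$, the function $\varphi_\ell(x):=\sup_{p}\{-\ip{\ell(p,\cdot)}{x}\}$ is convex and $1$-Lipschitz on $\R^K$, and equals $-\cE_\ell$ on $\Delta$. Moreover, $d_\ell(p,q)\le\|p-q\|_1$.

(b) Let $\varphi$ be a maximum of finitely many affine functions, each with oscillation at most $b$ on $\Delta$. Then some $\ell\in\cL$ has $\cE_\ell=\mathrm{const}-\varphi/(2b)$.
\end{lemma}

\begin{proof}
(a) The linear forms have coefficients in $[-1,0]$, and propriety identifies the supremum on $\Delta$. Also,
\[
d_\ell(p,q)\le d_\ell(p,q)+d_\ell(q,p)=\ip{\ell(p,\cdot)-\ell(q,\cdot)}{q-p}\le\|p-q\|_1.
\]
(b) Let $a_p$ be the first affine piece that is active at $p$, and let $m=\max_\Delta\varphi$. On $\Delta$ we have $\varphi\ge m-b$, hence $m-2b\le a_p\le m$. Take $\ell(p,y)=(m-a_p(\mathbf e_y))/(2b)$, where $\mathbf e_y$ is the $y$-th vertex of $\Delta$. Its expectation under $q$ is $(m-a_p(q))/(2b)$, which is minimal at $p=q$.
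\end{proof}

\subsection{Proof of Theorem~\ref{thm:irr}}

Put $\lambda:=\log(2/\eps)$. In this subsection $C,C_1,C_2$ depend only on $K$, and $C$ may change from line to line. A {\em chord} is a pair $e=(a,b)$ of points. The {\em bend} of a convex function $f$ along it is
\[
\beta_f(e):=\tfrac12f(a)+\tfrac12f(b)-f\big(\tfrac{a+b}2\big)\ge0.
\]
We write $z\mp v$ for the chord $(z-v,z+v)$.

\begin{lemma}[Gains are sums of bends]\label{lem:chords}
For $\cA\subseteq\cB$ there is a measure $\mathsf m$ on $\Delta^2$, of mass at most $C\lambda$, such that every convex $(1/\eps)$-Lipschitz $f$ satisfies
\[
\gamma-\tfrac12\le\int\beta_f\,d\mathsf m\le\gamma,\qquad\text{where }\gamma:=\E f(Q_\cB)-\E f(Q_\cA).
\]
\end{lemma}

\begin{proof}
Given $Q_\cA$, draw $X_1,X_2,\dots$ independently from the conditional law of $Q_\cB$. Their conditional mean is $Q_\cA$. Let $\bar X_i$ be the average of the first $2^i$ draws and $\bar X_i'$ the average of the next $2^i$. Then
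\[
\E\beta_f(\bar X_i,\bar X_i')=\E f(\bar X_i)-\E f(\bar X_{i+1}).
\]
Let $\mathsf m$ be the sum of the laws of $(\bar X_i,\bar X'_i)$ over $0\le i<r$, with $r=\lceil2\log_2(2K/\eps)\rceil$. By telescoping, $\gamma-\int\beta_f\,d\mathsf m=\E f(\bar X_r)-\E f(Q_\cA)$. This is nonnegative by Jensen's inequality. It is at most $\eps^{-1}\E\|\bar X_r-Q_\cA\|_1\le\eps^{-1}K2^{-r/2}\le1/2$.
\end{proof}

\begin{lemma}[Few functions can be singled out]\label{lem:exposed}
Let $(f_j)$ be a finite family of convex $(1/\eps)$-Lipschitz functions on $\R^K$. Write $\beta_j:=\beta_{f_j}$ and $\beta:=\sum_j\beta_j$. Given $w,\kappa\ge1$, call $j$ {\em exposed} if
\[
\beta_j(e)\ge\max\{w,\ \beta(e)/\kappa\}\qquad\text{for some }e\in\Delta^2.
\]
At most $C\kappa\lambda^2\big(1+\lambda/(\eps w)\big)^k$ indices are exposed.
\end{lemma}

\begin{proof}
For each exposed $j$, fix such a chord $e_j$ and put $b_j:=\beta_j(e_j)\in[1,1/\eps]$.

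{\em Step 1: an inner chord.} Parametrize $e_j$ affinely by $[-1,1]$. The bend of a convex function $g$ on a subinterval $[z-r,z+r]$ equals
\[
\tfrac12\int(r-|s-z|)_+\,g''(ds).
\]
Hence passing to a sub-chord never increases the bend of any convex function.

Now let $g$ be the restriction of $f_j$. The measure $g''$ has mass at most $2/\eps$. So the region $1-|s|<\eps/2$ contributes at most $1/2\le b_j/2$ to $b_j=\frac12\int(1-|s|)\,g''(ds)$. Cut the remaining region into at most $C\lambda$ intervals, at the points $z$ with $1-|z|=(1-\frac1{2k})^i$, $i\ge0$. Consider the interval whose inner endpoint is $z$, and put $r=(1-|z|)/k$. On it,
\[
r-|s-z|\ge r/2\ge(1-|s|)/(2k).
\]
Choosing the interval with the largest contribution, we obtain a point $z_j\in\Delta$ and a vector $v_j$ such that
\begin{equation}\label{eq:inner}
z_j\mp kv_j\text{ is a sub-chord of }e_j,\qquad\beta_j(z_j\mp v_j)\ge b_j/(C_1\lambda).
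\end{equation}

{\em Step 2: classes.} Partition $\Delta$ into cells of diameter at most $\rho:=\eps w/(4C_1\lambda)$. Classify the exposed indices by the cell of $z_j$ and by $\lfloor\log_2b_j\rfloor$. Since $\Delta$ has dimension $k$, this can be done with at most $C\lambda(1+\lambda/(\eps w))^k$ classes. It remains to show that each class has at most $C\kappa\lambda$ elements.

{\em Step 3: linear dependence.} Take any $k+1$ indices of one class. Their vectors $v_i$ lie in the $k$-dimensional space $\{\sum_yx_y=0\}$. In a linear relation between them, let $j$ have the coefficient of largest modulus. Then $v_j=\sum_{i\ne j}c_iv_i$ with $|c_i|\le1$, so $v_j$ is in the convex hull of the vectors $\pm kv_i$, $i\ne j$. The map $v\mapsto\beta_j(z_j\mp v)$ is convex and even. Therefore
\[
\beta_j(z_j\mp kv_i)\ge\beta_j(z_j\mp v_j)\qquad\text{for some }i\ne j.
\]
Moving the center from $z_j$ to $z_i$ changes the left side by at most $2\rho/\eps\le b_j/(2C_1\lambda)$. By \eqref{eq:inner},
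\[
\beta_j(e_i)\ge\beta_j(z_i\mp kv_i)\ge\frac{b_j}{2C_1\lambda}\ge\frac{b_i}{4C_1\lambda}.
\]

Within the class, draw an arc from $i$ to $j\ne i$ whenever $\beta_j(e_i)\ge b_i/(4C_1\lambda)$. We have shown that any $k+1$ vertices contain an arc. Since $\beta(e_i)\le\kappa b_i$, out-degrees are at most $4C_1\kappa\lambda$. A graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. The class thus has at most $k(8C_1\kappa\lambda+1)$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
For each $j\in[n]$ choose $\ell_j\in\cL$ with $R_{\ell_j}([n]\setminus\{j\})>R_{\ell_j}(\{j\})+\eps$. If the members are added in order, the $j$-th addition lowers $R_{\ell_j}$ by more than $\eps$. So \eqref{eq:pinsker} gives the preliminary bound $n\le2\eps^{-2}\log K$. Define
\[
D_j(J):=R_{\ell_j}(J\setminus\{j\})-R_{\ell_j}(\{j\})\in[\eps,1],
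\]
which is nonincreasing in $J$.

{\em Step 1: a base ensemble.} Let $m=\lceil1536\lambda\rceil$ and $p=1/(4m)$. Let $A,A_1,\dots,A_m$ be independent random subsets of $[n]$, each containing every index independently with probability $p$. Put $B_i=A_1\cup\dots\cup A_i$, with $B_0=\emptyset$. Since $1-x\le-\log x$,
\[
\sum_{i=0}^{m-1}\sum_{j=1}^n\Big(1-\frac{D_j(B_{i+1})}{D_j(B_i)}\Big)\le n\lambda.
\]
For some $i<m$, the inner sum therefore has expectation at most $4p\lambda n$. Also $\E|B_i|<n/4$. Two applications of Markov's inequality give a realization $B$ of $B_i$ with $|B|\le n/2$ and
\begin{equation}\label{eq:base}
\E_A\sum_{j=1}^n\Big(1-\frac{D_j(B\cup A)}{D_j(B)}\Big)\le8p\lambda n.
\end{equation}

From now on, indices range over $[n]\setminus B$. The functions $f_j:=\varphi_{\ell_j}/D_j(B)$ are convex and $(1/\eps)$-Lipschitz. Put
\[
\gamma_j(J):=\E f_j(Q_{B\cup J})-\E f_j(Q_B)=\frac{R_{\ell_j}(B)-R_{\ell_j}(B\cup J)}{D_j(B)}.
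\]
Then
\begin{equation}\label{eq:inout}
\gamma_j(J)\ge1\ \text{ if }j\in J,\qquad
\gamma_j(J)=1-\frac{D_j(B\cup J)}{D_j(B)}\ \text{ if }j\notin J.
\end{equation}

{\em Step 2: setting the exposed members aside.} Let $\mathcal N\subset\Delta^2$ be a finite set that approximates both endpoints of every chord within $\eps/(2n)$. Each $\beta_j$ is then approximated within $1/n$. By the preliminary bound on $n$, we can arrange that $\log(4|\mathcal N|)\le C_2\lambda$, with $C_2\ge1$. Apply Lemma~\ref{lem:exposed} with
\[
\kappa=C_2\lambda/p\le C\lambda^2,\qquad w=\lambda\,\eps^{-k/(k+1)}.
\]
At most $C\lambda^4\eps^{-k/(k+1)}$ indices are exposed. If at least $n/4$ are exposed, or if $n<64/p$, the theorem follows. Otherwise the set $U$ of unexposed indices outside $B$ satisfies $|U|\ge n/4$ and $p|U|\ge16$.

{\em Step 3: a typical random selection.} Let $J=A\cap U$. We claim that each of the following events has probability at least $3/4$:
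\begin{align}
&|J|\ge pn/8,\label{eq:ev1}\\
&\textstyle\sum_{j\notin J}\gamma_j(J)\le32p\lambda n,\label{eq:ev2}\\
&\textstyle\sum_{j\in J}\beta_j(e)\le3p\,\beta(e)+C_2\lambda w\quad\text{for all }e\in\mathcal N.\label{eq:ev3}
\end{align}
For \eqref{eq:ev1}, use Chebyshev's inequality. For \eqref{eq:ev2}, combine \eqref{eq:inout}, the inequality $D_j(B\cup J)\ge D_j(B\cup A)$, \eqref{eq:base} and Markov's inequality.

For \eqref{eq:ev3}, fix $e$ and put $b=w+\beta(e)/\kappa$. Every $j\in U$ has $0\le\beta_j(e)\le b$. Since $\exp(x)\le1+2x$ on $[0,1]$,
\[
\E\exp\Big(\sum_{j\in J}\beta_j(e)/b\Big)\le\exp\big(2p\beta(e)/b\big).
\]
Thus $\sum_{j\in J}\beta_j(e)$ exceeds $2p\beta(e)+C_2\lambda b=3p\beta(e)+C_2\lambda w$ with probability at most $1/(4|\mathcal N|)$. A union bound proves the claim.

{\em Step 4: comparison.} Fix $J$ satisfying all three events. Inequality~\eqref{eq:ev3} extends to every $e\in\Delta^2$ after adding $2$ to its right side. Split $\beta$ into the terms inside and outside $J$. As $3p\le1/2$,
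\[
\sum_{j\in J}\beta_j(e)\le6p\sum_{j\notin J}\beta_j(e)+C\lambda w\qquad\text{for all }e\in\Delta^2.
\]
Integrate against the measure of Lemma~\ref{lem:chords} for the levels generated by $B$ and $B\cup J$. By \eqref{eq:inout}, \eqref{eq:ev1} and \eqref{eq:ev2},
\[
\frac{pn}{16}\le\frac{|J|}2\le192p^2\lambda n+C\lambda^2w\le\frac{pn}{32}+C\lambda^2w.
\]
Hence $n\le C\lambda^3w=C\lambda^4\eps^{-k/(k+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lottery}}

\begin{proof}
By Lemma~\ref{lem:convex}(a), $R_\ell(\{j\})$ is a $1$-Lipschitz function of the law of $Q_{\{j\}}$ in the Wasserstein distance $W_1$. The laws on $\Delta$ form a totally bounded set. So there is a finite sub-library in which every member has a representative with the same risks up to $\eps/2$. It suffices to $(\eps/2)$-dominate these representatives.

Let $h$ be the integer part of the bound of Theorem~\ref{thm:irr} at $\eps/2$. Draw $2h+1$ indices independently from any distribution $\pi$ on the sub-library. Call a draw {\em bad} if it is not $(\eps/2)$-dominated by the other $2h$ draws. By monotonicity of the risk, the bad draws form an $(\eps/2)$-irredundant family, so there are at most $h$ of them. By exchangeability, the last draw is bad with probability less than $1/2$.

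For every $\pi$, some set of size at most $2h$ therefore $(\eps/2)$-dominates members of total $\pi$-mass at least $1/2$. By the minimax theorem for finite games, some random set of size at most $2h$ does so for each member with probability at least $1/2$. Let $J$ be the union of $\lceil\log_2(1/\alpha)\rceil$ independent copies.

For (i), $S$ is the conditional law of $Y$ given $J$ and $(H_j)_{j\in J}$, so it is calibrated. Its risk is $\E_JR_\ell(J)\le R_\ell(\{j\})+\eps+\alpha$, because losses lie in $[0,1]$. For (ii), take $\alpha=1/(2M)$ and apply a union bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $n\ge3$, $\Gamma=\{1,\dots,n\}^k$, $\theta=1/\log n$ and $\rho=\sqrt\theta/8$. Fix $v\in\R^k$ of Euclidean length $|v|=\rho$. Identify $x\in[0,n+1]^k$ with the point of $\Delta$ whose first $k$ coordinates are $x/(k(n+1))$.

Draw $X$ uniformly from $\Gamma$ and an independent fair sign $\xi$. Draw $Y$ from the distribution $X+\xi v$. The library is
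\[
H_j=X+\xi v\,\mathbf 1\{X=j\},\qquad j\in\Gamma.
\]
Each $H_j$ determines $X$ and is calibrated. For $J\ne\emptyset$, the stack is $Q_J=X+\xi v\,\mathbf 1\{X\in J\}$.

Fix $j$ and let $F(x)=|x-j|^{1+\theta}$. Let $T_z$ be the tangent affine function of $F$ at $z$, and put
\[
\varphi=\max_{z\in\mathcal Z}T_z,\qquad\mathcal Z=(\Gamma\setminus\{j\})\cup\{j-v,\,j+v\}.
\]
We have $\varphi(j\pm v)=\rho^{1+\theta}\ge\rho/10$ and $\varphi(j)\le F(j)=0$. So the bend of $\varphi$ on $j\mp v$ is at least $\rho/10$.

We claim that $\varphi$ is affine on $[z-v,z+v]$ for every $z\in\Gamma\setminus\{j\}$. Let $r=|z-j|\ge1$. Within distance $5/8$ of $z$, the distance to $j$ lies in $[r/4,2r]$. There the Hessian of $F$ has eigenvalues between $\theta r^{\theta-1}/2$ and $8r^{\theta-1}$. For $x$ on the segment and $z'\in\mathcal Z$, let $g$ be the restriction of $F$ to the unit-speed line from $x$ to $z'$. Then
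\[
F(x)-T_{z'}(x)=\int_0^{|z'-x|}s\,g''(ds).
\]
For $z'=z$, this is at most $4\rho^2r^{\theta-1}=\theta r^{\theta-1}/16$. For $z'\ne z$ we have $|z'-x|\ge1/2$, and the range $s\le1/2$ alone contributes at least $\theta r^{\theta-1}/16$. So $\varphi=T_z$ on the segment, as claimed.

The gradients of the $T_z$ are bounded by $C_K$, because $n^\theta=\mathrm e$. Their oscillations on $\Delta$ are thus at most $C_Kn$. Let $\ell_j$ be the loss given by Lemma~\ref{lem:convex}(b). Only the split at $X=j$ changes its risk. Hence $R_{\ell_j}(J)=R_{\ell_j}(\{j\})$ when $j\in J$, while
\[
R_{\ell_j}(J)-R_{\ell_j}(\{j\})\ge\frac{c_K}{n^{k+1}\sqrt{\log n}}\qquad\text{when }j\notin J.
\]
The case $J=\emptyset$ follows by monotonicity. Take $n$ to be the integer part of a small multiple of $(\eps\sqrt{\log(1/\eps)})^{-1/K}$. The right side is then at least $2\eps$, and $M=n^k$. Finally, a random set with fewer than $M/2$ members omits some $j$ with probability greater than $1/2$.
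\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}

We also write $\Phi(\mu)$ for a law $\mu$ on $\Delta$, and use two elementary properties. First, $\ip Z{q-q'}=\ip{Z-\frac12\mathbf 1}{q-q'}$ for $q,q'\in\Delta$, so
\begin{equation}\label{eq:philip}
|\Phi(\cB)-\Phi(\cA)|\le\tfrac12\E\|Q_\cB-Q_\cA\|_1.
\end{equation}
Second, if $\E[Q'\mid Q]=Q$, then $\Phi$ is at least as large for $Q'$ as for $Q$. Indeed, any coupling of $Z$ with $Q$ can be extended so that $Z$ and $Q'$ are conditionally independent given $Q$, and then $\E\ip Z{Q'}=\E\ip ZQ$.

\begin{proof}
Write $Q=Q_\cA$, $Q'=Q_\cB$, $a=\Phi(\cB)-\Phi(\cA)$ and $V=\E\|Q'-Q\|_1^2$. By \eqref{eq:pinsker}, it suffices to prove, for each $\ell\in\cL$,
\begin{equation}\label{eq:cubic}
R_\ell(\cA)-R_\ell(\cB)\le3(KaV)^{1/3}.
\end{equation}
We may assume that $\cA$ and $\cB$ are finite. Otherwise take finite $\cA_n\subseteq\cB_n$ increasing to $\sigma(Q)$ and $\sigma(Q,Q')$. The conditional laws converge almost surely, and both sides of \eqref{eq:cubic} converge by Lemma~\ref{lem:convex}(a) and \eqref{eq:philip}.

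{\em Step 1: a transport potential.} Let $\mu,\mu'$ be the laws of $Q,Q'$. Let $\nu=(\mu+\mu')/2$, with finite support $\mathcal X$. By semi-discrete transport duality \citep{aurenhammer1998}, there is $\psi:\mathcal X\to\R$ such that each cell
\[
P_x=\{z\in[0,1]^K:\ W(z;x,x')\ge0\text{ for all }x'\in\mathcal X\}
\]
has volume $|P_x|=\nu(x)$, where
\[
W(z;x,x'):=\psi(x')-\psi(x)-\ip z{x'-x}.
\]
For any law $\pi$ on $\mathcal X$,
\[
\Phi(\pi)\le\int\psi\,d\pi+\E\max_{x\in\mathcal X}\{\ip Zx-\psi(x)\},
\]
and the cells provide a coupling with equality for $\pi=\nu$. Hence $\int\psi\,d(\nu-\mu)\le\Phi(\nu)-\Phi(\mu)$.

If $\tilde Q$ equals $Q$ or $Q'$ according to an independent fair coin, then $\tilde Q$ has law $\nu$ and $\E[Q'\mid\tilde Q]=\tilde Q$. So $\Phi(\nu)\le\Phi(\mu')$, and
\begin{equation}\label{eq:psi}
\E[\psi(Q')-\psi(Q)]\le2a.
\end{equation}

{\em Step 2: the potential dominates the loss on most of the cube.} For $t>0$, let
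\[
P_x^t=\{z\in[0,1]^K:\ W(z;x,x')\ge t\,d_\ell(x,x')\text{ for all }x'\in\mathcal X\}\subseteq P_x.
\]
We claim that $\sum_x|P_x^t|\ge1-Kt$. We may assume $t<1$. Let $N_x$ be the set of $z\in[t,1]^K$ for which $x$ maximizes $\ip z\cdot-\psi-t\cE_\ell$ over $\mathcal X$. These sets cover $[t,1]^K$. For $z\in N_x$, the translate $\tilde z=z-t\ell(x,\cdot)$ lies in $[0,1]^K$, and
\begin{align*}
W(\tilde z;x,x')&=W(z;x,x')+t\ip{\ell(x,\cdot)}{x'-x}\\
&\ge t\big(\cE_\ell(x)-\cE_\ell(x')\big)+t\ip{\ell(x,\cdot)}{x'-x}=t\,d_\ell(x,x').
\end{align*}
So $P_x^t$ contains a translate of $N_x$, and $\sum_x|P_x^t|\ge(1-t)^K\ge1-Kt$.

{\em Step 3: averaging.} Given $(Q,Q')$, draw $Z$ uniformly from $P_Q$. Then $W(Z;Q,Q')\ge0$. Since $\E[Q'-Q\mid Q,Z]=0$, \eqref{eq:psi} gives $\E W(Z;Q,Q')\le2a$. Since $\mu\le2\nu$,
\[
\mathbb P(Z\notin P_Q^t)=\sum_x\frac{\mu(x)}{\nu(x)}\,|P_x\setminus P^t_x|\le2Kt.
\]
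Bound $d_\ell(Q,Q')$ by $W/t$ when $Z\in P_Q^t$, and by $\|Q'-Q\|_1$ otherwise. By the Cauchy--Schwarz inequality,
\[
\E[d_\ell(Q,Q')]\le\frac{2a}t+\sqrt{2KtV}.
\]
The infimum of the right side over $t>0$ is $3(KaV)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

\begin{proof}
Let $a_t=\Phi(\cF_t)-\Phi(\cF_{t-1})$ and $I_t=I(Y;\cF_t\mid\cF_{t-1})$. Theorem~\ref{thm:cubic} and the Cauchy--Schwarz inequality give
\[
\sum_tG(\cF_{t-1},\cF_t)^{3/2}\le\Big(54K\sum_ta_t\sum_tI_t\Big)^{1/2}.
\]
Here $\sum_tI_t=I\le\log K$. Also $\sum_ta_t\le\frac12\min\{1,\sqrt{2I}\}$, by the range of $\Phi$, \eqref{eq:philip} and \eqref{eq:pinsker}. The last assertion follows from H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

\begin{proof}
Let $n=\lfloor K/2\rfloor$ and $s=\sqrt I$. Identify $x\in[-1,1]^n$ with the distribution that gives probability $(1\pm x_i)/(2n)$ to the class $(i,\pm)$. We build a martingale $X_0=0,X_1,\dots,X_T$ in $[-s,s]^n$, take its natural filtration, and draw $Y$ from $X_T$. Then $Q_{\cF_t}=X_t$. Bounding relative entropy by the $\chi^2$ divergence gives $I(Y;\cF_T)\le\E|X_T|^2/n\le I$.

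Let $\delta_0=\max\{320\eps,\sqrt{3200s\eps/n}\}$. If $c$ is small, then $\delta_0\le s$, and we can choose $\delta\in[\delta_0,2\delta_0]$ with $s/\delta$ an integer. Put $r=n\delta/(10s)$ and $p=1-\exp(-r)\ge\frac12\min\{1,r\}$. Then
\begin{equation}\label{eq:delta}
p\delta/40\ge4\eps.
\end{equation}

{\em One step.} Let $X$ be a random point of the grid $(\delta\mathbb Z\cap[-s,s])^n$ with $\E|X|^2\le ns^2/2$. We construct a martingale step $X'$ on this grid and a function $\varphi$ such that
\begin{equation}\label{eq:step}
\E\varphi(X')-\E\varphi(X)=4\eps,\qquad\E|X'-X|^2/n\le160\,\delta\eps.
\end{equation}

Let $(u_m,\tau_m)$ be a Poisson process on $\{\pm1\}^n\times(0,\infty)$, independent of $X$, whose intensity is counting measure times Lebesgue measure. Define
\[
\varphi(x)=\max_m\frac{\ip{u_m}x-s\log\tau_m}n.
\]
Only the first point of each type can attain the maximum. So $\varphi$ is a maximum of $2^n$ affine functions, each with oscillation $2$ on $\Delta$.

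Fix $x$. The rescaled times $\tau_m\exp(-\ip{u_m}x/s)$ form a homogeneous Poisson process. Its marks are independent, with law proportional to $\exp(\ip ux/s)$. Let $u,u'$ be the marks of its first two points, which correspond to the two largest terms in $\varphi(x)$. The ratio of the first two arrival times is uniform on $(0,1)$. Hence these two terms differ by $s\zeta/n$, where $\zeta$ is standard exponential and independent of $(u,u')$. Moreover,
\[
\mathbb P(u_i\ne u_i')=\frac1{2\cosh^2(x_i/s)}\ge\frac15.
\]

Let $D=\{i:u_i\ne u_i',\ |x_i|<s\}$ and $v_i=\delta u_i\mathbf 1\{i\in D\}$. If $\zeta\le r$, move from $x$ to $x\pm v$ with a fair sign. Otherwise stay at $x$. When $\zeta\le r$, using the largest term at $x+v$ and the second largest at $x-v$ gives
\[
\tfrac12\varphi(x+v)+\tfrac12\varphi(x-v)-\varphi(x)\ge\frac{\delta|D|}n-\frac{s\zeta}{2n}\ge\frac{\delta|D|}n-\frac\delta{20}.
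\]

Given the Poisson process, let $\gamma=\E\varphi(X')-\E\varphi(X)$ and $\omega=\E|X'-X|^2/n$. On average, at least $n/2$ coordinates of $X$ satisfy $|X_i|<s$. Averaging over the process therefore gives
\[
\E\gamma\ge p\Big(\frac\delta{10}-\frac\delta{20}\Big)=\frac{p\delta}{20},\qquad\E\omega\le p\delta^2.
\]
Fix a realization with $\gamma-\omega/(40\delta)\ge p\delta/40$. Then $\omega\le40\delta\gamma$, and $\gamma\ge4\eps$ by \eqref{eq:delta}. Performing the step only with probability $4\eps/\gamma$ yields \eqref{eq:step}.

{\em Iteration.} By Lemma~\ref{lem:convex}(b) with $b=2$, each such step has $G\ge\eps$. Martingale increments are orthogonal, so another step is available as long as the number $t$ of completed steps satisfies $160\delta\eps t\le s^2/2$. We obtain
\[
T\ge\frac{s^2}{320\,\delta\eps}\ge c\min\big\{\sqrt K\,s^{3/2}\eps^{-3/2},\ s^2\eps^{-2}\big\}.\qedhere
\]
\end{proof}

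\subsection{Proof of Corollary~\ref{cor:stable}}

\begin{proof}
The first bound follows from Theorem~\ref{thm:length}. For stagewise recalibration, started from the marginal law of $Y$, apply Theorem~\ref{thm:cubic} to $\sigma(S_{t-1})\subseteq\sigma(S_{t-1},H_{j_t})$. The two conditional laws are $S_{t-1}$ and $S_t$. Both $\Phi$ and the log-loss risk depend only on the laws of these scores. So they still telescope, and the proof of Theorem~\ref{thm:length} applies.

For the converse, take the martingale $X_1,\dots,X_T$ constructed for Theorem~\ref{thm:long}, with $I=1$ and gain $2\eps$. Encode its values in a finite abelian group. Let $(U_{a,b})_{1\le a<b\le T}$ be independent uniform elements of that group, independent of the martingale and of $Y$. Define
\[
H_t=\Big(X_t+\sum_{a<t}U_{a,t},\ \ (U_{t,b})_{b>t}\Big).
\]
Let $J\ne[T]$, and let $t$ be its smallest missing index. The members of $J$ reveal $X_1,\dots,X_{t-1}$. Each $X_b$ with $b\in J$ and $b>t$ is masked by $U_{t,b}$, which occurs nowhere else among these members. Hence $Q_J=Q_{\cF_{t-1}}$. Adding $H_t$ reveals $X_t$ and lowers some risk by at least $2\eps$. The only $\eps$-stable set is therefore $[T]$.
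\end{proof}

\end{document}
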